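\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage{fullpage,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\gap}{gap}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Online Brokerage with Negotiable Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study online brokerage when the broker designs the contract as well as its price.
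In each round the broker posts a price and $k\ge1$ further terms, such as a strike, a maturity or portfolio weights, and two traders each choose whether to buy or to sell.

Valuations are independent random $\beta$-smooth functions of the terms. They share an unknown mean, but their laws may differ and may change in every round. If the value of each contract has a density bounded by $M$, we determine the minimax regret up to logarithmic factors:
\begin{itemize}
\item When the broker observes the valuations, it is $\sqrt T$.
\item When the broker observes only the side that each trader chose, it is
\[
T^{\frac{k+2\beta}{k+3\beta}}+\min\Bigl\{M^{\frac2{k+2}}T^{\frac k{k+2}},\;T^{\frac{k+1}{k+3}}\Bigr\}.
\]
\end{itemize}
For analytic valuations and fixed $M$, the exponent is $\max\{2/3,\,k/(k+2)\}$, so designing four terms is no harder than designing one.
Without the common mean this phenomenon disappears. The optimal rate is then $T^{(k+2)/(k+3)}$ for every $\beta\ge1$, both in brokerage and in classical bilateral trade.
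\end{abstract}

\section{Introduction}

An exchange lists standardized products, whereas an over-the-counter broker can tailor them. The strike of an option, the maturity of a swap and the composition of a basket are all part of the broker's proposal. These choices determine how much there is to gain, since a contract that everybody values equally creates no surplus at any price.

Boli\'c, Cesari and Colomboni \cite{BCC} founded the regret analysis of brokerage, where each trader is prepared to take either side. They showed that a \emph{given} asset is easy to price: the mean valuation is optimal, and errors have a quadratic cost. We ask how hard it is to learn \emph{what should be traded}. Traders now have valuation functions, and the broker must optimize over an infinite-dimensional population while seeing one bit per trader.

We answer this question for every number of terms, every degree of smoothness and every sufficiently large density bound. The quadratic cost found in \cite{BCC} plays a new role. It makes the most numerous experiments the cheapest ones, and this creates a critical dimension, equal to four.

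\subsection{Setting}\label{s:setting}

A \emph{contract} is a point $z\in[0,1]^k$, with $k\ge1$. A \emph{valuation} is a function $v\colon[0,1]^k\to[-1,1]$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Two traders hold private valuations $V_{2t-1}$ and $V_{2t}$.
\item The broker posts a contract $Z_t$ and a price $P_t\in\R$.
\item The traders realize the gain from trade $\mathrm g\bigl(P_t,V_{2t-1}(Z_t),V_{2t}(Z_t)\bigr)$, where
\[
\mathrm g(p,v,w)\coloneqq|v-w|\,\I\{\min(v,w)\le p\le\max(v,w)\}.
\]
\item The broker observes either $V_{2t-1}$ and $V_{2t}$ (\emph{full feedback}), or only $\I\{P_t\le V_{2t-1}(Z_t)\}$ and $\I\{P_t\le V_{2t}(Z_t)\}$ (\emph{two-bit feedback}).
\end{enumerate}
Let $G_t(z,p)$ be the expected gain from trade of the action $(z,p)$ in round $t$. The regret at horizon $T\ge2$ is
\[
R_T\coloneqq\sup_{z,p}\sum_{t=1}^TG_t(z,p)-\E\sum_{t=1}^TG_t(Z_t,P_t).
\]

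Fix $\beta\in(0,\infty]$ and $L>0$. For finite $\beta$, let $\cV$ be the set of valuations whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $L$. For $\beta=\infty$, let $\cV$ be the analytic class defined by $|\partial^\alpha v|\le L^{|\alpha|}\alpha!$ for all multi-indices $\alpha$. In both cases $\cV$ is convex, and compact in the uniform norm. We assume the following.
\begin{itemize}
\item $V_1,V_2,\dots$ are independent random elements of $\cV$ with a common unknown mean $m\in\cV$, the \emph{market value}.
\item Each $V_s(z)$ has a density bounded by $M\in[1,\infty]$. For $M=\infty$ we require only that it has no atoms.
\end{itemize}
Subject to this, an oblivious adversary chooses the law of each $V_s$. Atoms must be excluded, because they make even a single contract unlearnable from two bits \cite[Theorem~9]{BCC}.

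An important example is the \emph{portfolio market} on $d=k+1$ assets. A contract is a unit vector $\theta\in\R^d$ of long and short positions. A trader values it at $\ip X\theta$, where $X$ is a random vector in the unit ball $\B$ with arbitrarily dependent coordinates. In spherical coordinates this is a case of $\beta=\infty$.

Throughout, $c$, $C$ and $M_0$ are positive constants that depend only on $k,\beta,L$, and $c$ and $C$ may change from line to line. Formulas at $\beta=\infty$ or $M=\infty$ are read as limits. The broker knows $k,\beta,L,M$ and $T$.

\subsection{Overview of Our Contributions}

Our main result is that, for all $M\ge M_0$ and all $T$, the minimax regret with two-bit feedback is, up to a power of $\log T$,
\begin{equation}\label{e:rate}
\cR(T,M)\coloneqq\max\Bigl\{T^{\frac{k+2\beta}{k+3\beta}},\ \min\bigl\{M^{\frac2{k+2}}T^{\frac k{k+2}},\,T^{\frac{k+1}{k+3}}\bigr\}\Bigr\}.
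\end{equation}
The upper bound (Theorem~\ref{t:ub}) holds for adversarially changing laws. The lower bound (Theorem~\ref{t:lb}) holds already for i.i.d.\ valuations. Three consequences stand out.
\begin{itemize}
\item \emph{A critical dimension.} For $\beta=\infty$ and fixed $M$, the rate is $T^{2/3}$ if $k\le4$ and $T^{k/(k+2)}$ if $k\ge4$. The portfolio market attains it, so its minimax regret is $T^{2/3}$ for two to five assets and $T^{(d-1)/(d+1)}$ for $d\ge5$.
\item \emph{Saturation.} For $k\ge5$ and fixed $M$, smoothness helps up to $\beta=2k/(k-4)$ and no further. For $k\le3$, the density bound does not affect the rate.
\item \emph{Two bits can beat bandit feedback.} In the portfolio market, a broker who instead observes the expected gain of each action plus Gaussian noise suffers regret $\Omega(T^{(k+2)/(k+4)})$ (Proposition~\ref{p:bandit}). This is polynomially worse for all $k\ge3$.
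\end{itemize}
With full feedback, the rate is $\sqrt T$ up to a factor $\sqrt{\log T}$ (Theorems~\ref{t:full-ub} and~\ref{t:full-lb}).
Finally, if the two traders come from two fixed populations with possibly different means, the two-bit rate is $T^{(k+2)/(k+3)}$ for every $\beta\ge1$, whether their roles are flexible or fixed (Theorem~\ref{t:beyond}). In those markets, smoothness beyond Lipschitz continuity does not improve the exponent.

\subsection{Techniques and Challenges}

\paragraph{Upper Bound.}
At its best price, a contract yields its \emph{dispersion} $\E|V(z)-m(z)|$. This is an integral of the demand curve, so the broker cannot learn it by posting the best price. Estimating it to accuracy $\e$ with uniform prices costs $\e^{-2}$ per contract. On an $\e$-grid, this gives regret $T^{(k+2)/(k+3)}$. Direct smoothing across contracts is of limited use, because the absolute value destroys the smoothness of $V$.

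We instead split the absolute value into one component for each dyadic scale $h$. Component $h$ can be measured by posting prices at distance about $h$ from $m(z)$. For analytic valuations, it varies with $z$ only at scale $h$. The regret spent on learning it is therefore about
\[
\underbrace{h^{-k}}_{\text{cells}}\cdot\underbrace{h^2/\e^2}_{\text{samples per cell}}\cdot\underbrace{\min\{Mh^2,h\}}_{\text{cost per sample}}.
\]
For fixed $M$ this is $h^{4-k}/\e^2$, which explains the critical dimension.

Two obstacles remain. The scales must stop at $\sqrt\e$ rather than $\e$. Also, interpolation requires posting neighboring contracts, which could cost $h$ rather than $h^2$. Jensen's inequality removes both: a \emph{mean-zero} move of size $h$ lowers the expected dispersion by at most $Ch^2$. We construct mean-zero moves that dominate the weights of polynomial interpolation, including at the boundary of the cube.

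\paragraph{Lower Bound.}
In the portfolio market, one cannot alter a single contract, because all valuations are projections of the same vector $X$. We perturb the density of $X$ by an oscillating ridge along a hyperplane. Vanishing moments make the ridge nearly invisible from other directions, and symmetry makes it invisible at the market price. The information in any action, summed over all alternatives, is then at most a fixed multiple of that action's regret.

\subsection{Related Work}

For one contract and i.i.d.\ traders, \cite{BCC} obtained the rates $M\log T$ and $\sqrt{MT}$ under full and two-bit feedback. The optimality of the mean also appears in \cite{KPV}. Bachoc, Cesari and Colomboni \cite[Lemma~2.1]{BCCpar} extended the quadratic bound to different laws with a common mean, and we adopt their assumption. Our Lemma~\ref{l:rep} is a form of these known facts. Regret minimization with fixed roles began with Cesa-Bianchi et al.\ \cite{CCCFL}, who list complex valuation functions among their open directions. The upper bound in Theorem~\ref{t:beyond} is their scouting strategy run on a grid.

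Multi-dimensional goods have been studied through \emph{contexts}, both in brokerage \cite{BCCpar,BCCnon,Zhao} and with fixed roles \cite{CBC,CFG}. The closest result is the two-bit rate $T^{(d+2)/(d+4)}$ for Lipschitz market values on $d$-dimensional contexts \cite{BCCnon}. In contextual brokerage the environment chooses the good, and the broker needs only the mean. Here the broker must compare goods, which requires their dispersions. To our knowledge, this problem has not been given a regret analysis before. Contract design with known preferences is classical in finance \cite{DJ}. Roth et al.\ \cite{RSUW} learn welfare-maximizing prices for many goods from purchased bundles. Cesa-Bianchi, Colomboni and Kasy \cite{CCK} obtain a $T^{2/3}$ rate for a one-dimensional welfare objective that also involves an integral of demand.

Several of our tools have precedents. Local polynomials are used for smooth bandits in \cite{LWS}, multiscale estimates under partial feedback in \cite{CGGG}, kernel estimators inside exponential weights in \cite{BLE}, and variance bonuses in Exp3.P \cite{ACFS}. Our perturbations resemble ridgelets \cite{Candes}, and the recovery of a law from half-space queries is studied in \cite{GK}. What is new is the use of one scale to control the resolution, the variance and the cost of an experiment together, and the proof that the resulting trade-off is optimal.

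\section{Structural results}\label{s:struct}

Let $\bar V_t$ be one of $V_{2t-1},V_{2t}$, chosen by a fair coin. The dispersion in round $t$ is $D_t(z)\coloneqq\E|\bar V_t(z)-m(z)|$.

\begin{lemma}[Representation]\label{l:rep}
For all $t,z,p$, with $s\coloneqq p-m(z)$,
\[
D_t(z)-G_t(z,p)=2\,\E\Bigl[|\bar V_t(z)-m(z)|\,\I\{\bar V_t(z)\text{ lies between }m(z)\text{ and }p\}\Bigr]\le\min\{Ms^2,2|s|\}.
\]
In particular, $\sup_p\sum_tG_t(z,p)=\sum_tD_t(z)$.
\end{lemma}
\begin{proof}
If $v,w\ne p$, then $\mathrm g(p,v,w)=(v-w)(\I\{v\ge p\}-\I\{w\ge p\})$. For independent atomless $V,W$, it follows that
\begin{equation}\label{e:flex}
\E\,\mathrm g(p,V,W)=\E\bigl[(V-\E W)\I\{V\ge p\}\bigr]+\E\bigl[(W-\E V)\I\{W\ge p\}\bigr].
\end{equation}
Hence $G_t(z,p)=2\E[(\bar V_t(z)-m(z))\I\{\bar V_t(z)\ge p\}]$, which equals $D_t(z)$ at $p=m(z)$. Subtracting gives the identity. Its right-hand side is at most $2|s|$, and at most $2M\int_0^{|s|}x\dif x$.
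\end{proof}

For the next two lemmas, fix an accuracy $\e=4^{-J}$ with an integer $J\ge1$. Set $h_j\coloneqq2^{-j}$ for $0\le j\le J$, and $h_{J+1}\coloneqq h_J=\sqrt\e$. We write $x\lesssim y$ for $x\le C\log^C(1/\e)\,y$.

The first lemma splits the absolute value into components that can each be estimated from one bit.

\begin{lemma}[Decomposition]\label{l:dec}
There are $2$-Lipschitz functions $f_0,\dots,f_{J+1}\colon\R\to\R$, weights $0<w_j\le4h_j$, and laws $\mu_j$ on $\R$ with second moments at most $Ch_j^2$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\sum_jf_j(x)=|x|-c_0$ for a constant $c_0$;
\item $f_j(x)=w_j\,\E_{S\sim\mu_j}[\sgn(S)\I\{S\le x\}]$ for all $|x|\le2$;
\item for $j\le J$ and $R>0$, on any interval of length $Rh_j$, the function $f_j$ is within $\e$ of a polynomial of degree at most $C_R\log(1/\e)$, where $C_R$ depends only on $R$.
\end{enumerate}
\end{lemma}
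\begin{proof}
Let $\psi_h(x)\coloneqq\E|x+h\xi|$, with $\xi$ standard normal. Define
\[
f_0\coloneqq\psi_1-\psi_1(2),\qquad f_j\coloneqq\psi_{h_j}-\psi_{2h_j}\quad(1\le j\le J),\qquad f_{J+1}\coloneqq|\cdot|-\psi_{h_J}.
\]
The sum telescopes, which gives (a). Since $\psi_h'(s)=2\Pb[\xi\le s/h]-1$, each $f_j$ is $2$-Lipschitz and $f_j'(s)$ has the sign of $s$.

For $j\ge1$, the function $f_j$ vanishes at $\pm\infty$. Let $w_j\coloneqq\int|f_j'|=2|f_j(0)|=2h_j\E|\xi|$, and let $\mu_j$ have density $|f_j'|/w_j$. For $j=0$, do the same on $[-2,2]$, noting that $f_0(-2)=0$ and $w_0\le4$. Then (b) is the fundamental theorem of calculus. Under $\mu_j$, the variable $S/h_j$ has one of three fixed laws, each with a finite second moment.

The function $\psi_1''$ is twice the normal density, so Fourier inversion gives $|\psi_1^{(i)}|\le\E|\xi|^{i-2}\le\sqrt{i!}$ for $i\ge2$. Also $\psi_h(x)=h\psi_1(x/h)$. For $h\le1$, a Taylor polynomial of $\psi_h$ of degree $i-1$ thus has error at most $R^i/\sqrt{i!}$ within distance $Rh$ of its center. This is below $\e/2$ for some $i\le C_R\log(1/\e)$, which proves (c).
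\end{proof}

The second lemma lets the broker interpolate each component from a few contracts while losing little by visiting them. For a kernel $K$ and a function $f$, write $(Kf)(z)\coloneqq\sum_yK(z,y)f(y)$. The proof is in Appendix~\ref{a:interp}.

\begin{lemma}[Interpolation]\label{l:int}
There are finite sets $Y_0,\dots,Y_J$ and $Y_{J+1}=A$ of contracts, a number $1\le\Lambda\lesssim1$, and, for each $j$, real weights $K_j(z,\cdot)$ and probability vectors $Q_j(z,\cdot)$ on $Y_j$, with the following properties. Here $z$ ranges over $[0,1]^k$ if $j\le J$, and over $A$ if $j=J+1$.
\begin{enumerate}[label=(\alph*)]
\item $|Y_j|\lesssim h_j^{-k}+\e^{-k/\beta}$.
\item $|K_j(z,y)|\le\min\{1,\Lambda Q_j(z,y)\}$.
\item If $v,v'\in\cV$ and $f=f_j\circ(v-v')$, then $|(K_jf)(z)-f(z)|\lesssim\e$. Also $\|K_0v-v\|_\infty\lesssim\e$.
\item $(Q_jD_t)(z)\ge D_t(z)-Ch_j^2$ for all $t$.
\item For each $z\in[0,1]^k$ there is a random $Z\in A$ with $\E D_t(Z)\ge D_t(z)-C\e$ for all $t$.
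\end{enumerate}
\end{lemma}

We turn to the tools for lower bounds, beginning with a standard testing argument. Consider instances $0,1,\dots,N$, each with i.i.d.\ rounds. Let $\gap_i(z,p)$ be the one-round regret of the action $(z,p)$ in instance $i$. Let $\kl_i(z,p)$ be the Kullback--Leibler divergence of its feedback law in instance $0$ from its feedback law in instance $i$.

\begin{lemma}[Testing]\label{l:test}
Let $N\ge2$, and let $E_1,\dots,E_N$ be disjoint sets of actions such that $\gap_i\ge\Delta$ outside $E_i$. Every algorithm has, on one of the $N+1$ instances, regret at least
\begin{enumerate}[label=(\alph*)]
\item $T\Delta/4$, if $\sum_i\kl_i\le N/(8T)$ for every action;
\item $\min\{T\Delta/4,\,N/(8\kappa)\}$, if $\sum_i\kl_i\le\kappa\gap_0$ for every action.
\end{enumerate}
\end{lemma}
\begin{proof}
By the chain rule, the average divergence between the laws of the whole interaction in instances $0$ and $i$ is $\mathcal K\coloneqq N^{-1}\E_0\sum_t\sum_i\kl_i(Z_t,P_t)$. In case (a), $\mathcal K\le1/8$. In case (b), either $\mathcal K\le1/8$ or the regret in instance $0$ exceeds $N/(8\kappa)$.

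Suppose that $\mathcal K\le1/8$, and let $n_i$ count the rounds played in $E_i$. Pinsker's and Jensen's inequalities give $N^{-1}\sum_i\E_in_i\le T/N+T\sqrt{\mathcal K/2}\le3T/4$. Some instance therefore has regret at least $T\Delta/4$.
\end{proof}

Most of our hard instances are portfolio markets. Let $\Theta$ map $[0,1]^k$ onto the unit sphere of $\R^{k+1}$ by spherical coordinates with angles $2\pi z_1,\dots,2\pi z_k$. For $X\in\B$, the function $v=\ip X{\Theta(\cdot)}$ satisfies $|v|\le1$ and $|\partial^\alpha v|\le\sqrt{k+1}\,(2\pi)^{|\alpha|}$. So it belongs to the analytic class with $L=2\pi\sqrt{k+1}$. Moreover, for any given $\beta$ and $L$, we have $\lambda v\in\cV$ for a constant $\lambda\in(0,1/3]$. Scaling by $\lambda$ changes regrets and density bounds by constant factors. Thus \emph{lower bounds for the portfolio market hold for every class $\cV$}.

Write a unit vector as $\theta=(\theta_0,\theta')\in\R\times\R^k$. If $\theta_0\ne0$, we give the action $(\theta,p)$ the coordinates
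\[
u\coloneqq p/\theta_0,\qquad y\coloneqq\theta'/\theta_0,\qquad\text{so that}\quad|\theta_0|=(1+|y|^2)^{-1/2}.
\]
For a signed density $\tau$ on $\B$, define
\[
F_\tau(\theta,p)\coloneqq\int\I\{\ip X\theta\le p\}\,\tau(X)\dif X,\qquad I_\tau(\theta,p)\coloneqq\int(p-\ip X\theta)^+\,\tau(X)\dif X.
\]
The following lemma, proved in Appendix~\ref{a:ridge}, supplies perturbations whose effect is concentrated near one action.

\begin{lemma}[Ridge]\label{l:ridge}
There is a smooth function $\Xi\colon\R\times\R^k\to\R$, even in its first argument, with $\Xi(0,0)=1$ and
\begin{equation}\label{e:decay}
|\partial_u^i\Xi(u,y)|\le C(1+|u|+|y|)^{-2k-4}\qquad(i=0,1,2),
\end{equation}
such that the following holds. Let $n\in\{1,2\}$, $0<h\le1/8$, $|u_*|\le1/8$ and $|y_*|\le1$. There is a function $\tau$, the \emph{ridge of order $n$ and width $h$ at $(u_*,y_*)$}, which is bounded by $C$, supported in $\frac12\B$, orthogonal to all affine functions, and satisfies
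\[
F_\tau(\theta,p)=\sgn(\theta_0)\,h\,(\partial_u^{n-1}\Xi)\Bigl(\frac{u-u_*}h,\frac{y-y_*}h\Bigr),\qquad|I_\tau(\theta,p)|\le Ch^2.
\]
If $n=2$, then $I_\tau(\theta,p)=|\theta_0|h^2\,\Xi\bigl(\frac{u-u_*}h,\frac{y-y_*}h\bigr)$. If $\theta_0=0$, then $F_\tau=I_\tau=0$.
\end{lemma}

We record two facts for later use. First, if the points $x_i$ are $h$-separated in a Euclidean space of dimension at most $k+1$, a volume comparison gives, for every $x$,
\begin{equation}\label{e:sum}
\sum_i(1+|x-x_i|/h)^{-k-2}\le C.
\end{equation}
Second, fix a constant $\gamma_0>0$ such that, for every ridge $\tau$, the function $\gamma_0|\tau|$ is at most a quarter of the uniform density on $\B$. Let $\nu_0$ be a probability density on $\B$ that is at least half the uniform density, and let $0<\gamma\le\gamma_0$. Then $\nu_0+\gamma\tau$ is a probability density with the same mean. Replacing $\nu_0$ by it, for one trader or for both, gives a two-bit divergence
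\begin{equation}\label{e:kl}
\kl(\theta,p)\le C\gamma^2F_\tau(\theta,p)^2.
\end{equation}
Indeed, the feedback law is unchanged if $|p|\ge1/2$. Otherwise, the affected Bernoulli parameters lie in $[c,1-c]$ and move by $\gamma|F_\tau|$.

\section{Full Feedback}

When valuations are revealed, neither dimension nor smoothness affects the exponent of the regret.

\subsection{Upper Bound}

\begin{theorem}\label{t:full-ub}
With full feedback, there is an algorithm with $R_T\le C\sqrt{T\log T}$ for every $M\in[1,\infty]$.
\end{theorem}
\begin{proof}
Take a grid of mesh about $T^{-1/\min(\beta,1)}$. It has at most $T^C$ points, and restricting the benchmark to it costs at most $C$. Let $\hat m_t$ be the average of the past valuations, with $\hat m_1\coloneqq0$. Choose $Z_t$ by exponential weights on the grid, with gains
\[
g_t(z)\coloneqq\tfrac12|V_{2t-1}(z)-\hat m_t(z)|+\tfrac12|V_{2t}(z)-\hat m_t(z)|\in[0,2],
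\]
and post the price $\hat m_t(Z_t)$. With $N$ experts and bounded gains, exponential weights has regret $O(\sqrt{T\log N})$ on every gain sequence \cite[Theorem~2.2]{CL}.

Let $e_t$ be the maximum of $|\hat m_t-m|$ on the grid. Hoeffding's maximal inequality gives $\E e_t\le C\sqrt{(\log T)/t}$. Given the past, the mean of $g_t(z)$ is within $e_t$ of $D_t(z)$. By Lemma~\ref{l:rep}, $G_t(z,\hat m_t(z))\ge D_t(z)-2e_t$. Hence $R_T\le C\sqrt{T\log T}+4\sum_t\E e_t$.
\end{proof}

\subsection{Lower Bound}

A single negotiable term already rules out the logarithmic regret of \cite{BCC}. We build the hard instances with extra parameters, so that they also serve in the two-bit case.

\begin{theorem}\label{t:full-lb}
If $M\ge M_0$, every full-feedback algorithm has $R_T\ge c\sqrt T$ on some i.i.d.\ instance.
\end{theorem}
\begin{proof}
We work in the portfolio market. Fix $C_1\ge1$ such that $|\Xi(0,y)|\le1/4$ for $|y|\ge C_1$, and put $h_*\coloneqq1/(8C_1)$. Take parameters
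\[
h\in(0,h_*],\qquad\gamma\in(0,\gamma_0],\qquad\delta\in[h,1].
\]
Let $y_1,\dots,y_N$ be a maximal $2C_1h$-separated subset of the unit ball of $\R^k$. Then $N\ge(2C_1h)^{-k}\ge2$. Let $\tau_i$ be the ridge of order $2$ and width $h$ at $(0,y_i)$. In instance $i$, all traders draw $X$ from $\nu_i$, where
\[
\nu_0\coloneqq\tfrac12\mathrm{Unif}(\B)+\tfrac12\mathrm{Unif}(\delta\B),\qquad\nu_i\coloneqq\nu_0+\gamma\tau_i.
\]
These laws have mean zero. Their one-dimensional marginals have densities at most $C_0/\delta$, for a constant $C_0\ge1$.

Under $\nu_0$, all portfolios have the same dispersion. Under $\nu_i$, the dispersion of $\theta$ is $2I_{\nu_i}(\theta,0)$, which exceeds that common value by
\[
2\gamma h^2|\theta_0|\,\Xi\bigl(0,(y-y_i)/h\bigr).
\]
This excess is at least $\sqrt2\gamma h^2$ at $y=y_i$. It is at most $\gamma h^2/2$ outside
\[
E_i\coloneqq\{(\theta,p):\theta_0\ne0,\ |y-y_i|<C_1h\}.
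\]
The sets $E_i$ are disjoint, and Lemma~\ref{l:rep} gives
\begin{equation}\label{e:gap}
\gap_i\ge\gamma h^2/2\quad\text{outside }E_i.
\end{equation}
With full feedback, $\kl_i\le2\int\gamma^2\tau_i^2/\nu_i\le C\gamma^2$. Apply Lemma~\ref{l:test}(a) with $h=h_*$, $\delta=1$ and $\gamma=cT^{-1/2}$.
\end{proof}

\section{Two-Bit Feedback}

We now prove that \eqref{e:rate} is the optimal rate for posted contracts.

\subsection{Upper Bound}

We use the objects of Lemmas~\ref{l:dec} and~\ref{l:int}. Define
\[
\ell_j\coloneqq\min\{Mh_j^2,h_j\},\qquad\pi_j\coloneqq\frac{\e}{(J+2)\ell_j},\qquad\Sigma\coloneqq16\Lambda\sum_{j=0}^{J+1}\frac{h_j^2|Y_j|}{\pi_j},\qquad\eta\coloneqq\frac\e\Sigma.
\]
An experiment at level $j$ loses at most about $\ell_j$, and Algorithm~\ref{a:msq} runs one with probability $\pi_j$. Since $\ell_j\ge h_j^2\ge\e$ and $Y_{J+1}=A$, we have
\begin{equation}\label{e:params}
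\sum_j\pi_j\le1,\qquad\sum_j\pi_j\ell_j=\e,\qquad\Sigma\ge\e|A|.
\end{equation}

\begin{algorithm}[ht]
\caption{Multiscale Quoting (MSQ)}\label{a:msq}
\For{each $y\in Y_0$}{
Post $y$ for $\e^{-2}$ rounds, with independent uniform prices on $[-1,1]$\;
Let $\tilde m(y)$ be the average of $2\I\{P_t\le V_{2t}(y)\}-1$ over these rounds\;
}
Pick $\hat m\in\cV$ minimizing $\max_{y\in Y_0}|\hat m(y)-\tilde m(y)|$\;
\For{each remaining round $t$, starting with $q_t$ uniform on $A$}{
Let $\bar q_t\coloneqq(1-\e)q_t+\e/|A|$ and $\rho_{t,j}(y)\coloneqq\sum_{a\in A}\bar q_t(a)Q_j(a,y)$\;
Draw $a_t\sim\bar q_t$. Independently, draw level $j$ with probability $\pi_j$, and no level with the remaining probability\;
\eIf{no level is drawn}{
Post $Z_t\coloneqq a_t$ and $P_t\coloneqq\hat m(Z_t)$, and set $\hat g_t\coloneqq0$\;
}{
Draw $Z_t\sim Q_j(a_t,\cdot)$ and $S_t\sim\mu_j$ independently, and post $Z_t$ and $P_t\coloneqq\hat m(Z_t)+S_t$\;
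With $b_t$ the average of the two bits, set $\displaystyle\hat g_t(a)\coloneqq\frac{K_j(a,Z_t)\,w_j\sgn(S_t)\,b_t}{\pi_j\,\rho_{t,j}(Z_t)}$ for $a\in A$\;
}
Let $\displaystyle\sigma_t(a)\coloneqq\sum_{i=0}^{J+1}\frac{w_i^2}{\pi_i}\sum_{y\in Y_i}\frac{K_i(a,y)^2}{\rho_{t,i}(y)}$ and $\tilde g_t(a)\coloneqq\min\{\hat g_t(a),1/\eta\}+\eta\sigma_t(a)$\;
Set $q_{t+1}(a)\propto q_t(a)\exp(\eta\tilde g_t(a))$\;
}
\end{algorithm}

If $\rho_{t,j}(y)=0$, then $K_j(a,y)=0$ for all $a\in A$ by Lemma~\ref{l:int}(b). Such nodes $y$ are omitted from the sums.

\begin{theorem}\label{t:ub}
For every $M\in[1,\infty]$, the regret of MSQ satisfies
\[
R_T\lesssim T\e+\e^{-2-k/\beta}+\min\bigl\{M\e^{-k/2},\,\e^{-(k+1)/2}\bigr\}.
\]
Choosing the largest $\e=4^{-J}$ with $J\ge1$ and $\e\le\cR(T,M)/T$ gives $R_T\le C\,\cR(T,M)\log^CT$.
\end{theorem}
\begin{proof}
\emph{Step 1: the market value.}
The first loop lasts $|Y_0|\e^{-2}\lesssim\e^{-2-k/\beta}$ rounds, and each costs at most $2$. We may assume that it ends before the horizon. Each $\tilde m(y)$ averages independent signs with mean $m(y)$, so Hoeffding's maximal inequality gives $\E\max_{Y_0}|\tilde m-m|\lesssim\e$. Since $m\in\cV$, we have $\max_{Y_0}|\hat m-m|\le2\max_{Y_0}|\tilde m-m|$. Applying Lemma~\ref{l:int}(b,c) to $\hat m$ and $m$, we find that
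\begin{equation}\label{e:mean}
\hat e\coloneqq\|\hat m-m\|_\infty\quad\text{satisfies}\quad\E\hat e\lesssim\e.
\end{equation}
From now on, $t$ ranges over the second loop, and $\E_t$ denotes expectation given the history before round $t$.

\emph{Step 2: the cost of experiments.}
Considering $|s|\ge\hat e$ and $|s|<\hat e$ separately, Lemma~\ref{l:rep} gives
\[
G_t(z,\hat m(z)+s)\ge D_t(z)-4\min\{Ms^2,|s|\}-4\hat e.
\]
For $S\sim\mu_j$ we have $\E\min\{MS^2,|S|\}\le C\ell_j$. By Lemma~\ref{l:int}(d), the move from $a_t$ to $Z_t$ lowers the expected dispersion by at most $Ch_j^2\le C\ell_j$. Using \eqref{e:params} and $0\le D_t\le2$, we obtain
\begin{equation}\label{e:reward}
\E_tG_t(Z_t,P_t)\ge\ip{q_t}{D_t}-C\e-4\hat e.
\end{equation}

\emph{Step 3: bias and variance.}
Given that level $j$ is drawn, $Z_t$ has law $\rho_{t,j}$. Each bit has the form $\I\{S_t\le V(Z_t)-\hat m(Z_t)\}$, where $|V-\hat m|\le2$. By Lemma~\ref{l:dec}(b),
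\[
\E_t\hat g_t(a)=\sum_j\sum_{y\in Y_j}K_j(a,y)\,\E_tf_j\bigl(\bar V_t(y)-\hat m(y)\bigr).
\]
Apply Lemma~\ref{l:int}(c) to each realization of $\bar V_t$, and sum over $j$ with Lemma~\ref{l:dec}(a). Since $\E_t|\bar V_t(a)-\hat m(a)|$ is within $\hat e$ of $D_t(a)$, we get
\begin{equation}\label{e:bias}
|\E_t\hat g_t(a)+c_0-D_t(a)|\lesssim\e+\hat e\qquad(a\in A).
\end{equation}
As $|b_t|\le1$, we have $\E_t[\hat g_t(a)^2]\le\sigma_t(a)$. Lemma~\ref{l:int}(b) gives $K_j^2\le\Lambda Q_j$, so that $\sum_a\bar q_t(a)K_j(a,y)^2\le\Lambda\rho_{t,j}(y)$. Therefore $\ip{\bar q_t}{\sigma_t}\le\Sigma$. Now use $\bar q_t\ge q_t/2$, $\bar q_t\ge\e/|A|$ and \eqref{e:params} to conclude that
\begin{equation}\label{e:var}
\ip{q_t}{\sigma_t}\le2\Sigma,\qquad\eta^2\sigma_t(a)\le\frac{\eta^2\Sigma|A|}\e=\frac{\e|A|}\Sigma\le1.
\end{equation}

\emph{Step 4: exponential weights.}
The inequality $(x-1/\eta)^+\le\eta x^2$ shows that the bonus $\eta\sigma_t$ compensates for the truncation. Together with \eqref{e:var}, this gives, pointwise on $A$,
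\[
\E_t\hat g_t\le\E_t\tilde g_t\le\E_t\hat g_t+\eta\sigma_t,\qquad\eta\tilde g_t\le2,\qquad\E_t[\tilde g_t^2]\le2\sigma_t+2\eta^2\sigma_t^2\le4\sigma_t.
\]
Since $\exp(x)\le1+x+2x^2$ for $x\le2$, every $a\in A$ satisfies
\[
\eta\sum_t\tilde g_t(a)-\log|A|\le\sum_t\log\ip{q_t}{\exp(\eta\tilde g_t)}\le\sum_t\ip{q_t}{\eta\tilde g_t+2\eta^2\tilde g_t^2}.
\]
Taking expectations and using \eqref{e:var},
\[
\E\sum_t\bigl(\E_t\hat g_t(a)-\ip{q_t}{\E_t\hat g_t}\bigr)\le\frac{\log|A|}\eta+18\eta\Sigma T=\frac\Sigma\e\log|A|+18T\e.
\]
By \eqref{e:mean} and \eqref{e:bias}, replacing $\E_t\hat g_t$ with $D_t$ changes the left-hand side by $\lesssim T\e$, because $c_0$ cancels. By Lemmas~\ref{l:rep} and~\ref{l:int}(e), $\max_{a\in A}\sum_tD_t(a)$ is within $CT\e$ of the total gain of the best action on these rounds. With \eqref{e:reward} and Step~1, this yields
\[
R_T\lesssim T\e+\e^{-2-k/\beta}+\Sigma/\e.
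\]

\emph{Step 5: summing the scales.}
By Lemma~\ref{l:int}(a),
\[
\frac\Sigma\e\lesssim\frac1{\e^2}\sum_jh_j^2\ell_j\bigl(h_j^{-k}+\e^{-k/\beta}\bigr)\lesssim\e^{-2-k/\beta}+\e^{-2}\max_{\sqrt\e\le h\le1}\min\{Mh^{4-k},h^{3-k}\}.
\]
If $k\le3$, the maximum is at most $1$. If $k\ge4$, it is attained at $h=\sqrt\e$, and the last term equals $\min\{M\e^{-k/2},\e^{-(k+1)/2}\}$. This proves the first claim.

For the stated choice of $\e$, we have $4\e\ge T^{-\beta/(k+3\beta)}$ and $4\e\ge\min\{(M/T)^{2/(k+2)},T^{-2/(k+3)}\}$. Hence all three terms are at most $CT\e$, and $\log(1/\e)\le C\log T$.
\end{proof}

\subsection{Lower Bound}

Each of the two terms in \eqref{e:rate} has its own family of hard instances. The first hides information far from the market value, and the second hides it close by.

\begin{theorem}\label{t:lb}
If $M\in[M_0,\infty]$, every two-bit algorithm has $R_T\ge c\,\cR(T,M)$ on some i.i.d.\ instance. The bound for $\beta=\infty$ also holds in the portfolio market.
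\end{theorem}
\begin{proof}
\emph{The first term, for finite $\beta$.}
Divide $[0,1]^k$ into $N=r^{-k}$ cubes of side $r$, where $1/r\coloneqq1+\lceil T^{1/(k+3\beta)}\rceil$. Let $\omega_i\ge0$ be a rescaled smooth bump, supported in the interior of the $i$th cube, with maximum $\Delta\coloneqq cr^\beta$. For small $c$, we have $\omega_i\in\cV$ and $\Delta\le1/2$. Put $\omega_0\coloneqq0$. Let $\zeta$ be the odd function with $\zeta(x)=(1/4-|x-1/2|)^+$ for $x\ge0$. In instance $i$, each trader has valuation
\[
V(z)=U+\zeta(U)\,\omega_i(z),\qquad U\text{ uniform on }[-1,1].
\]
For each $z$, the map $x\mapsto x+\zeta(x)\omega_i(z)$ is an odd increasing bijection of $[-1,1]$ with slope at least $1/2$. So $V\in\cV$, its mean is zero, and its densities are at most $1$. Its dispersion is $1/2+\omega_i(z)/16$. Hence $\gap_i\ge\Delta/16$ for contracts outside the interior of the $i$th cube.

The feedback in instance $i$ differs from that in instance $0$ only if $z$ is in that interior and $1/4<|p|<3/4$. In this case the Bernoulli parameters lie in $[1/8,7/8]$ and differ by at most $\Delta$, while $\gap_0\ge1/32$ by Lemma~\ref{l:rep}. Thus $\sum_i\kl_i\le C\Delta^2\gap_0$, and Lemma~\ref{l:test}(b) gives regret at least
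\[
c\min\{Tr^\beta,\,r^{-k-2\beta}\}\ge cT^{(k+2\beta)/(k+3\beta)}.
\]

\emph{The remaining terms.}
Take the portfolio instances from the proof of Theorem~\ref{t:full-lb}, with parameters $h,\gamma,\delta$. Since $\Xi$ is even in $u$, we have $\partial_u\Xi(0,y)=0$. By \eqref{e:decay},
\[
|\partial_u\Xi(u,y)|\le C\min\{1,|u|\}\,(1+|y|)^{-2k-4}.
\]
The coordinates of an action satisfy $|u|=|p|\sqrt{1+|y|^2}\le2|p|(1+|y-y_i|/h)$. Lemma~\ref{l:ridge} then gives
\[
|F_{\tau_i}(\theta,p)|\le C\min\{h,|p|\}\,(1+|y-y_i|/h)^{-2k-3}.
\]
By \eqref{e:sum} and \eqref{e:kl}, every action satisfies $\sum_i\kl_i\le C\gamma^2\min\{h,|p|\}^2$.

Under $\nu_0$, each marginal has density at least $c/\delta$ on $[-\delta/2,\delta/2]$. Lemma~\ref{l:rep} thus gives $\gap_0(\theta,p)\ge c\min\{\delta,|p|\}^2/\delta$. Since $h\le\delta$, we conclude that
\[
\sum_i\kl_i\le C\gamma^2\delta\,\gap_0\qquad\text{for every action.}
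\]
By \eqref{e:gap} and Lemma~\ref{l:test}(b), some instance has
\begin{equation}\label{e:master}
R_T\ge c\min\Bigl\{T\gamma h^2,\ \frac{h^{-k}}{\gamma^2\delta}\Bigr\}.
\end{equation}
Let $M\ge C_0$. The choice $h=h_*$, $\delta=1$, $\gamma=\gamma_0T^{-1/3}$ gives $cT^{2/3}$, which is the first term for $\beta=\infty$. For the second term, choose
\[
\gamma=\gamma_0,\qquad h=h_*\min\bigl\{(M/T)^{1/(k+2)},\,T^{-1/(k+3)}\bigr\},\qquad\delta=\max\{h,C_0/M\}.
\]
All densities are then at most $M$, and $Th^2\le h^{-k}\min\{M,1/h\}\le C_0h^{-k}/\delta$. So \eqref{e:master} is at least $cTh^2$, as required.
\end{proof}

The same instances show why MSQ must use the bits themselves, rather than treat the problem as a bandit with noisy rewards.

\begin{proposition}\label{p:bandit}
In the portfolio market with $M\ge M_0$, suppose that the only feedback is $G_t(Z_t,P_t)$ plus independent standard Gaussian noise. Then every algorithm has $R_T\ge cT^{(k+2)/(k+4)}$ on some i.i.d.\ instance.
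\end{proposition}
\begin{proof}
Take $\gamma=\gamma_0$ and $\delta=1$. By \eqref{e:flex}, the expected gain in instance $i$ is $2(I_{\nu_i}-pF_{\nu_i})$. By Lemma~\ref{l:ridge},
\[
|I_{\tau_i}-pF_{\tau_i}|=|\theta_0|h^2\Bigl|\Xi-\frac uh\,\partial_u\Xi\Bigr|\le Ch^2(1+|y-y_i|/h)^{-2k-3},
\]
where $\Xi$ and $\partial_u\Xi$ are evaluated at $(u/h,(y-y_i)/h)$. Hence $\sum_i\kl_i\le Ch^4$ by \eqref{e:sum}. Apply \eqref{e:gap} and Lemma~\ref{l:test}(a) with $h=cT^{-1/(k+4)}$.
\end{proof}

\section{Beyond a common market value}

We now drop the common mean. The valuations $V_{2t-1}$ are copies of a random $V\in\cV$, the valuations $V_{2t}$ are copies of a random $W\in\cV$, and all are independent with densities bounded by $M$. We consider two rewards. With \emph{flexible roles}, the reward is $\mathrm g$, as before. With \emph{fixed roles}, it is the classical $(w-v)\I\{v\le p\le w\}$, whose expectation is
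\begin{equation}\label{e:fixed}
\Pb[V(z)\le p]\;\E(W(z)-p)^++\Pb[W(z)\ge p]\;\E(p-V(z))^+.
\end{equation}
This decomposition underlies the algorithms of \cite{CCCFL}.

\begin{theorem}\label{t:beyond}
Let $\beta\in[1,\infty]$ and $M\in[M_0,\infty)$. With either flexible or fixed roles, the minimax two-bit regret lies between $cT^{(k+2)/(k+3)}$ and $CM\,T^{(k+2)/(k+3)}\sqrt{\log T}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Valuations are $C$-Lipschitz, so \eqref{e:fixed} is $CM$-Lipschitz in $(z,p)\in[0,1]^k\times[-1,1]$. Use a grid of mesh about $\e\coloneqq T^{-1/(k+3)}$. Post each grid contract for $\lceil\e^{-2}\rceil$ rounds with uniform prices $U\in[-1,1]$. The observable variables $2\I\{V(z)<U\le p\}$ and $2\I\{p\le U\le W(z)\}$ are unbiased for the two expectations in \eqref{e:fixed}. The maximal error of their averages over the grid has mean at most $C\e\sqrt{\log T}$.

In the remaining rounds, form a bounded surrogate reward by replacing the expectations in \eqref{e:fixed} with these averages and the probabilities with the observed indicators. Run Exp3 on the $K\le C\e^{-k-1}$ grid actions. Its regret is $O(\sqrt{TK\log K})$ \cite{ACFS}, so
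\[
R_T\le C\bigl(\e^{-k-2}+MT\e+\sqrt{T\e^{-k-1}}\bigr)\sqrt{\log T}.
\]
This is the claimed bound. With flexible roles, the expected gain is \eqref{e:fixed} plus the same expression with $V$ and $W$ exchanged, and the same argument applies.

\emph{Lower bound: a flat instance.}
Let $V(\theta)=\ip X\theta$, with $X$ uniform on $\B$. Its density $f$, its distribution function $F$, and $I(p)\coloneqq\E(p-V(\theta))^+$ do not depend on $\theta$. The second trader gives all contracts the same random value $W\in[-3,3]$. As in Section~\ref{s:struct}, scaling by $\lambda$ puts both valuations in $\cV$. We choose a bounded density $f_W$ so that the expected gain $G^0(p)$ is maximal on a whole interval.

For flexible roles, let $p_1\coloneqq1/12$. Put $f_W(p)\coloneqq f(p)(p_1-p)/p$ on $[p_0,p_1]$, with $p_0\in(0,p_1)$ chosen so that this part has mass at most $1/2$. Spread the remaining mass uniformly on $[p_1,p_2]$, with $p_2\in(p_1,1/4]$ chosen so that $\E W=p_1$. Set $H(p)\coloneqq p_1-p$. By \eqref{e:flex},
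\begin{equation}\label{e:G1}
G^0(p)=H(p)F(p)+I(p)-p_1+\E[W\I\{W\ge p\}].
\end{equation}
The derivative $(p_1-p)f(p)-pf_W(p)$ is nonnegative before $p_0$, zero on $(p_0,p_1)$, and nonpositive afterwards.

For fixed roles, let $\Gamma(p)\coloneqq\int_p^2I(s)^{-2}\dif s$ and take a small constant $b>0$. Put $f_W\coloneqq bf\Gamma$ on $[0,1]$ and $f_W\coloneqq b/4$ on $(1,3]$. Spread the remaining mass uniformly on $[-2,-1]$. Set $H(p)\coloneqq\E(W-p)^+$. By \eqref{e:fixed},
\begin{equation}\label{e:G2}
G^0(p)=H(p)F(p)-H'(p)I(p).
\end{equation}
On $[0,1]$, both $H$ and $bI\Gamma$ have second derivative $bf\Gamma$. Since $I(s)=s$ for $s\ge1$, both have value $b/2$ and slope $-b/2$ at $1$. So they coincide on $[0,1]$, and there $G^0=b$. The derivative of $G^0$ is $fH-f_WI$, which is nonnegative for $p<0$ and nonpositive for $p>1$.

In both cases, there is a nondegenerate interval $\mathcal P\subset(0,1/12]$ on which $G^0$ is maximal and $H\ge c_1$, for a constant $c_1>0$.

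\emph{Lower bound: the alternatives.}
The set
\[
\bigl\{(u,y):|y|\le1,\ u/\sqrt{1+|y|^2}\in\mathcal P\bigr\}
\]
has nonempty interior, and $|u|\le1/8$ on it. For a constant $C_2\ge1$ chosen below and small $h$, it contains $N\ge ch^{-k-1}$ points $(u_i,y_i)$ that are $2C_2h$-separated. In instance $i$, add $\gamma_0\tau_i$ to the density of $X$, where $\tau_i$ is the ridge of order $1$ and width $h$ at $(u_i,y_i)$. The mean of $X$ is unchanged. By \eqref{e:G1}, \eqref{e:G2} and Lemma~\ref{l:ridge}, the new expected gain $G^i$ satisfies
\[
\bigl|G^i(\theta,p)-G^0(p)-\gamma_0H(p)F_{\tau_i}(\theta,p)\bigr|\le Ch^2.
\]
At the action with coordinates $(u_i,y_i)$ and $\theta_0>0$, we have $p\in\mathcal P$ and $HF_{\tau_i}\ge c_1h$. Let $E_i$ be the set of actions whose coordinates are at distance less than $C_2h$ from $(u_i,y_i)$. These sets are disjoint. The function $F_{\tau_i}$ vanishes for $|p|\ge1/2$, and $|H|\le C$ for $|p|<1/2$. By \eqref{e:decay}, we can therefore choose $C_2$ so that $|HF_{\tau_i}|\le c_1h/2$ outside $E_i$.

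For small $h$, it follows that $\gap_i\ge ch$ outside $E_i$. By \eqref{e:decay}, \eqref{e:sum} and \eqref{e:kl}, $\sum_i\kl_i\le Ch^2$. Lemma~\ref{l:test}(a) with $h=cT^{-1/(k+3)}$ completes the proof.
\end{proof}

The term $HF$ accounts for the difference between the two theories. It makes the optimal gain depend directly on the demand at a single price. Under a common market value, the coefficient of $F$ vanishes at the optimal price, and only the integral $I$ remains.

\section{Conclusions and Open Problems}

We determined, up to logarithmic factors, the regret of a broker who must learn both what to offer and at what price. When traders agree on average about value, local experiments are cheap, and the broker can tune four analytic terms at the $T^{2/3}$ rate of one. When they need not agree, a plain grid is already optimal in $T$.

Our constants and our powers of $\log T$ depend on $k$, and the exact logarithmic factor at the critical dimension is open. We also do not know whether one algorithm can attain \eqref{e:rate} without knowing $\beta$ and $M$. Finally, a broker could quote several contracts to the same pair of traders. The joint responses would then carry new information, and it would be interesting to know how the critical dimension changes with the number of quotes.

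\appendix

\section{Proof of the Interpolation Lemma}\label{a:interp}

\paragraph{Cells.}
For $j\le J$, divide $[0,1]^k$ into closed cubes, called level-$j$ cells, of side
\[
r_j\coloneqq\Bigl\lceil\frac{1+2kL}{\min\{h_j,\e^{1/\beta}\}}\Bigr\rceil^{-1}.
\]
Assign each point to one cell that contains it. Recall that $\e\le h_j^2\le h_j$. On a level-$j$ cell, every $v\in\cV$ has the following three properties.
\begin{enumerate}[label=(\roman*)]
\item It is within $C\e$ of a polynomial of degree at most $C\log(1/\e)$. For finite $\beta$, the Taylor remainder is at most $Cr_j^\beta\le C\e$. For $\beta=\infty$, the remainder after degree $i-1$ is at most $(kLr_j)^i\le2^{-i}$.
\item Its oscillation is at most $Cr_j^{\min(\beta,1)}\le Ch_j$.
\item If $Z$ is a random point of the cell with mean $z$, then $|\E v(Z)-v(z)|\le Cr_j^{\min(\beta,2)}\le Ch_j^2$. For $\beta\le1$ this is the H\"older condition. For $\beta>1$, the linear Taylor term has mean zero.
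\end{enumerate}
Apply (iii) to $m$ and to each realization of $\bar V_t$. By Jensen's inequality, every such $Z$ satisfies
\begin{equation}\label{e:jensen}
D_t(z)\le\E D_t(Z)+Ch_j^2.
\end{equation}
Let $A$ be the set of vertices of the level-$J$ cells. Every point is a convex combination of the vertices of its cell, so \eqref{e:jensen} proves (e). For $j=J+1$, put $K_j(z,y)=Q_j(z,y)\coloneqq\I\{z=y\}$. Then (a)--(d) hold at this level for any $\Lambda\ge1$.

\paragraph{Polynomial approximation.}
Let $j\le J$ and $v,v'\in\cV$. By (i) and (ii), on a level-$j$ cell, $v-v'$ is within $C\e$ of a polynomial $P$ of degree at most $C\log(1/\e)$, whose values lie in an interval of length $Ch_j$. Let $P'$ be the approximation of $f_j$ on that interval given by Lemma~\ref{l:dec}(c). Since $f_j$ is $2$-Lipschitz, $f_j\circ(v-v')$ is within $C\e$ of $P'\circ P$. Fix an integer $n$ with $1\le n\le C\log^2(1/\e)$ that bounds the degrees of all these compositions and of the polynomials in (i).

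\paragraph{Kernels on an interval.}
Let $x_0<\dots<x_n$ maximize $\prod_{i<i'}|x_i-x_{i'}|$ in $[0,1]$. Then $x_0=0$ and $x_n=1$. The Lagrange basis polynomials $\mathsf L_i$ are ratios of Vandermonde determinants, so maximality gives $|\mathsf L_i|\le1$ on $[0,1]$. Markov's inequality states that a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has derivative bounded by $2n^2$ there. Hence
\[
|\mathsf L_i(x)|\le2n^2x\quad(i\ne0),\qquad|\mathsf L_i(x)|\le2n^2(1-x)\quad(i\ne n).
\]
Let $\bar x$ be the average of the nodes, and let $s\coloneqq\min\{x,1-x\}$. With $\delta_0,\delta_1$ denoting point masses, define
\[
Q(x,\cdot)\coloneqq s\,\mathrm{Unif}\{x_0,\dots,x_n\}+(x-s\bar x)\,\delta_1+\bigl(1-x-s(1-\bar x)\bigr)\,\delta_0.
\]
This is a probability vector with mean $x$. It gives mass $s/(n+1)$ to each interior node, at least $x/(n+1)$ to the node $1$, and at least $(1-x)/(n+1)$ to the node $0$. Therefore
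\[
|\mathsf L_i(x)|\le2n^2(n+1)\,Q(x,x_i)\qquad\text{for all }i\text{ and }x.
\]

\paragraph{Kernels on the cube.}
Take $k$-fold tensor products of the nodes, of the $\mathsf L_i$ and of $Q$, and rescale them to each level-$j$ cell. Let $Y_j$ be the union of the resulting nodes. Let $K_j(z,\cdot)$ and $Q_j(z,\cdot)$ be the weights from the cell assigned to $z$, extended by zero.

Then $|Y_j|\le((n+1)/r_j)^k$, which gives (a). Property (b) holds with $\Lambda\coloneqq(2n^2(n+1))^k$. The vector $Q_j(z,\cdot)$ has mean $z$, so \eqref{e:jensen} gives (d). Finally, $K_j$ reproduces polynomials of degree at most $n$, and $\sum_y|K_j(z,y)|\le\Lambda$. If a function is within $C\e$ of such a polynomial on the cell of $z$, its interpolation error at $z$ is thus at most $(1+\Lambda)C\e$. This proves both parts of (c). \qed

\section{Proof of the Ridge Lemma}\label{a:ridge}

Let $\chi$ be a smooth even probability density on $\R^k$, supported in $\{|x|\le1/8\}$. Let $\phi_0$ be a smooth even function, supported in $(-1,1)$, that equals $u^{2k+4}/(2k+4)!$ near $0$. Then $\phi\coloneqq\phi_0^{(2k+4)}$ is even and $\phi(0)=1$. Define
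\[
\Xi(u,y)\coloneqq\int\chi(x)\,\phi(u+\ip xy)\dif x.
\]
This function is smooth and even in each of its two arguments, and $\Xi(0,0)=1$.

For $i\le2$, the derivative $\partial_u^i\Xi$ is bounded, and it vanishes when $|u|\ge1+|y|$. For $y\ne0$, integrating by parts $2k+4$ times in the direction $y/|y|$ gives $|\partial_u^i\Xi(u,y)|\le C|y|^{-2k-4}$. These three facts imply \eqref{e:decay}.

Write $X=(s,x)\in\R\times\R^k$, and set
\[
\tau(s,x)\coloneqq\chi(x)\,\phi^{(n)}\Bigl(\frac{s+\ip x{y_*}-u_*}h\Bigr).
\]
This function is bounded by $C$. On its support, $|x|\le1/8$ and $|s|\le3/8$, so $|X|\le1/2$. For each fixed $x$, it is the second derivative in $s$ of a compactly supported function. It is therefore orthogonal to affine functions and to all functions of $x$ alone. The latter settles the case $\theta_0=0$.

If $\theta_0>0$, the event $\ip X\theta\le p$ is $s\le u-\ip xy$. Integrating in $s$ gives
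\[
F_\tau(\theta,p)=h\int\chi(x)\,\phi^{(n-1)}\Bigl(\frac{u-u_*+\ip x{y_*-y}}h\Bigr)\dif x=h\,(\partial_u^{n-1}\Xi)\Bigl(\frac{u-u_*}h,\frac{y-y_*}h\Bigr).
\]
If $\theta_0<0$, the event is $s\ge u-\ip xy$, which reverses the sign.

For fixed $x$, the function $\tau(\cdot,x)$ has integral zero, is bounded by $C\chi(x)$, and is supported in an interval of length $2h$. Since $(p-\ip X\theta)^+$ is $1$-Lipschitz in $s$, it follows that $|I_\tau|\le Ch^2$. Finally, $I_\tau(\theta,p)=\int_{-\infty}^pF_\tau(\theta,p')\dif p'$, which gives the exact formula for $n=2$. \qed

\end{document}
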